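# Multi-Agent Regret without Decoupling, Convexity or Local Oracles: Optimal Rates from Imprecisely Shared Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a team of agents with private observations that controls a known system under adversarial disturbances and costs. Ghai, Madhushani, Leonard and Hazan (2022) showed that such a team can compete with the best joint policy under four conditions: the policies are decoupled, the joint loss is convex, every agent can evaluate that loss locally, and the agents see each other's controls exactly. We remove all four conditions for policies that forget their initial state. With exact controls, the regret against any finite class $\Pi$ is $O(\sqrt{T\log|\Pi|})$. If controls are seen with error $\delta$, the minimax regret on stable linear systems is $\tilde\Theta(\sqrt T+\delta^{1/3}T^{2/3})$ for Lipschitz problems and $\tilde\Theta(\sqrt T+\delta^{2/3}T^{2/3})$ for smooth ones. Our upper and lower bounds also match, up to logarithms, in the observation dimension and in $\log|\Pi|$.

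## 1 Introduction

Large systems are often run by several controllers, each with its own sensors. Three features make learning in such systems hard. First, a feedback controller reacts to what the other controllers do, so the joint loss is usually not convex in the gains. Second, performance depends on measurements that no single agent holds. Third, an agent learns the actions of the others through an imperfect sensor.

Ghai et al. (2022) introduced **multi-agent regret**, the average excess cost of a team over the best joint policy in hindsight. Their main theorem combines single-agent learners $\mathcal A_1,\dots,\mathcal A_k$ into a team $\mathcal C$ with
$$\mathcal R_T(\mathcal C)\le\sum_{i=1}^k\mathcal R_T(\mathcal A_i)+\tilde O(1/T)+2\varepsilon,$$
where $\varepsilon$ is the error of policy evaluation. It requires the following.

1. *Decoupling.* The controls chosen by one agent's policy do not depend on the controls of the others.
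2. *Convexity.* The loss is jointly convex in the policy parameters.
3. *Local oracles.* Every agent can evaluate the global cost of its unilateral deviations from its own information.
4. *Exact sharing.* Every agent observes the joint control without error.

They ask whether the information model can be relaxed. We show that none of the four conditions is needed for vanishing regret, and we determine the optimal rate without them.

### 1.1 Our result and techniques

Let $\Pi$ be a class of joint policies whose closed loops forget their initial state, and let $\Lambda=1+\log|\Pi|$. Let $d$ be the total observation dimension. Suppose controls are read with error at most $\delta\in[0,1]$, and put
$$b=\max\{1,\lfloor\log_2(1/(\delta T))\rfloor\},\qquad b=\infty\ \text{ if }\delta=0.\tag{1}$$
Set $\alpha=1$ for Lipschitz problems and $\alpha=2$ for smooth ones. Our main result, Theorem 4.2, gives
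$$\mathcal R_T(\mathcal C)=\tilde O\left(\sqrt{\Big(1+\frac db\Big)\frac\Lambda T}+\Big(\frac{\delta^\alpha d\Lambda}{T}\Big)^{1/3}\right).\tag{2}$$
This holds for stable linear systems with private partial observations, and for nonlinear systems whose state is split among the agents. The costs may be nonconvex and may depend on all private observations at once.

- For $\delta=0$, the bound is $O(\sqrt{\Lambda/T})$, with no logarithmic loss. This is the centralized rate.
- For fixed $d$ and $\Lambda$, that rate persists up to $\delta\approx T^{-1/2}$, or up to $\delta\approx T^{-1/4}$ for smooth problems. Regret vanishes even for constant $\delta$.
- Theorem 5.1 shows that (2) is optimal up to logarithms, simultaneously in $T,\delta,d$ and $\Lambda$. The lower bound uses convex costs and decoupled policies. Thus, once local oracles are unavailable, decoupling and convexity do not improve the minimax rate.

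The agents describe a few randomly sampled rounds to each other through small, unbiased perturbations of their controls. A learner that rarely switches then selects the joint policy. For the lower bound, a convex cost makes unpredictable controls expensive. A data processing inequality then shows that each transmitted bit is useful only in proportion to $1/d$.

The comparison with Ghai et al. has some limits. We assume Lipschitz continuity, forgetting, and that the agents' pooled data suffice for evaluation. These hold in their applications to linear systems with linear policies, but do not follow from their abstract hypotheses. Our algorithm is randomized, reveals samples of the observations, and enumerates $\Pi$. For linear systems with convex costs and $\delta=0$, Proposition 4.4 gives a deterministic polynomial-time version.

### 1.2 Paper structure

Section 2 defines the model. Section 3 develops the signaling and learning tools. Section 4 proves the upper bound, and Section 5 proves the lower bound. Two proofs appear in the Appendix.

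### 1.3 Related work

**Online and nonstochastic control.** The single-agent framework is due to Agarwal et al. (2019), and was extended to partial observation by Simchowitz et al. (2020). Lin et al. (2023) study policy selection under a contraction hypothesis similar to ours. Xu (2026) obtains regret $O(\sqrt{T\log|\Pi|})$ against general policies for one controller of a fully observed linear system with convex costs.

**Multi-agent online control.** The closest result is that of Ghai et al. Barakat et al. (2025) bound each agent's unilateral regret when all agents see the state. Chang and Shahrampour (2023) and Chang (2026) consider networks of linear systems with communication links. Asghari et al. (2020) and Ye et al. (2022) treat decentralized learning in stochastic linear quadratic problems.

**Signaling through controls.** Encoding observations in exactly shared controls is a classical idea of Bismut (1973) and Sandell and Athans (1974); see also Mahajan (2011). Our encoder is a randomized form of quantization index modulation (Chen and Wornell, 2001). What we add is the exact price in regret of such signaling, up to logarithms, at every precision.

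**Online learning with limited feedback.** Sampling rounds is standard in label-efficient and distributed prediction (Cesa-Bianchi et al., 2005; Kanade et al., 2012). Our learner adapts the lazy algorithms of Kalai and Vempala (2005) and Geulen et al. (2010) so that it tolerates feedback errors that depend on its own choices.

**Communication lower bounds.** Lemma 5.2 follows the method of Hadar et al. (2019), which builds on Liu et al. (2017). We combine it with the inner product matrix (Chor and Goldreich, 1988) to gain a factor $d$. Sawettamalya and Yu (2026) prove related composition bounds for gap-majority.

## 2 Problem Setting

### 2.1 Notation

Norms are Euclidean or spectral unless marked, and logarithms are natural unless marked. Superscripts index agents, and omitting the superscript stacks all agents. We assume $T\ge3$.

One known parameter $K\ge2$ bounds all regularity constants. We write $X\lesssim Y$ if $X\le K^cY$ for an absolute constant $c$. The notation $\tilde O$ also hides powers of $\log(dT)$.

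### 2.2 Multi-Agent Control with Imprecise Sharing

There are $k$ agents. Starting from $x_1=0$, the system evolves by known maps:
$$y^i_t=g_i(x_t)+e^i_t,\qquad x_{t+1}=f_t(x_t,u_t)+w_t.$$
Here $y_t\in\mathbb R^d$ and $u_t\in\mathbb R^{d_u}$. In round $t$, agent $i$ sees $y^i_t$ and plays $u^i_t$, and the team pays $c_t(x_t,y_t,u_t)$. Agent $i$ then receives the function $c_t$ and a *reading*
$$\tilde u^i_t=u_t+\xi^i_t,\qquad\|\xi^i_t\|_\infty\le\delta.$$
There is no other communication. The costs and the disturbances $w,e,\xi$ are fixed before play. The agents may agree on a random seed beforehand; Theorem 4.2 also covers the case where they cannot.

The *record* of agent $i$ in round $t$ is $z^i_t=(y^i_t,u^i_t,\tilde u^i_t)$. The agent keeps a memory $m^i_{t+1}=\psi^i(m^i_t,z^i_t)$, with $m^i_1=0$. A joint policy $\pi$ plays $u^i_t=\pi^i_t(y^i_t,m^i_t)$.

The class $\Pi$ is a known finite set of joint policies that use the same maps $\psi^i$. It need not be a product. Let $\ell_t(\pi)$ be the cost in round $t$ when $\pi$ is played from the start. The multi-agent regret is
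$$\mathcal R_T(\mathcal C)=\frac1T\,\mathbb E\sum_{t=1}^Tc_t(x_t,y_t,u_t)-\min_{\pi\in\Pi}\frac1T\sum_{t=1}^T\ell_t(\pi).$$

### 2.3 Assumptions

**Assumption 2.1 (Regularity).** We have $k\le d_u\le K$ and $\|w_t\|,\|e_t\|\le K$. The maps $f_t,g_i,\psi^i,\pi^i_t$ are $K$-Lipschitz and have norm at most $K$ at the origin. The costs satisfy
$$|c_t(z)-c_t(z')|\le K(1+\|z\|+\|z'\|)\|z-z'\|.$$

The problem is *smooth* if, in addition, all these maps and costs have $K$-Lipschitz derivatives. We then set $\alpha=2$, and otherwise $\alpha=1$. Subtracting a constant from a cost does not change regret, so in the upper bounds we take $c_t(0)=0$.

Call $s_t=(x_t,m_t)$ the *extended state*. With the true disturbances in place, define:

- $\pi_t(s)$, the joint control of $\pi$ at extended state $s$;
- $S_t(s,u)$, the next extended state, and $c_t(s,u)$, the cost;
- $\Phi^\pi_t(s)=S_t(s,\pi_t(s))$ and $\Phi^\pi_{r:t}=\Phi^\pi_{t-1}\circ\dots\circ\Phi^\pi_r$;
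- $s^\pi_t=\Phi^\pi_{1:t}(0)$.

**Assumption 2.2 (Forgetting).** For all $\pi\in\Pi$ and $r\le t$, we have $\|s^\pi_t\|\le K$, and $\Phi^\pi_{r:t}$ is $Ke^{-(t-r)/K}$-Lipschitz.

**Lemma 2.3.** If $\|s_{q+1}-\Phi^\pi_q(s_q)\|\le\eta_q$ for $r\le q<t$, then
$$\|s_t-s^\pi_t\|\le Ke^{-(t-r)/K}\|s_r-s^\pi_r\|+K\sum_{q=r}^{t-1}e^{-(t-1-q)/K}\eta_q.$$

*Proof.* Apply Assumption 2.2 to each difference in
$$s_t-s^\pi_t=\Phi^\pi_{r:t}(s_r)-\Phi^\pi_{r:t}(s^\pi_r)+\sum_{q=r}^{t-1}\big[\Phi^\pi_{q+1:t}(s_{q+1})-\Phi^\pi_{q+1:t}(\Phi^\pi_q(s_q))\big].\qquad\square$$

### 2.4 Policy Classes

A *stable linear system* has $f_t(x,u)=Ax+Bu$ and $g_i(x)=C_ix$, with $\|B\|,\|C\|\le K$ and $\|A^t\|\le Ke^{-t/K}$. We write $x^{\rm nat}_t$ and $y^{\rm nat}_t$ for its state and observations under zero control. The following classes satisfy our assumptions after a polynomial increase of $K$.

**Disturbance-response policies.** Agent $i$ stores a model $\bar x^i_{t+1}=A\bar x^i_t+B\tilde u^i_t$ and at most $K$ past values of $y^i_t-C_i\bar x^i_t$. It plays a Lipschitz function of the current and stored values. For $\delta=0$ these values are $y^{{\rm nat},i}_t$. The class therefore includes the disturbance-response and disturbance-action policies used by Ghai et al. Windows of length $O(\log T)$ cost only logarithmic factors.

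To check forgetting, compare two runs. Their difference in $x-\bar x^i$ evolves under $A$ alone. Hence the differences in stored values, controls and states decay geometrically, in that order.

**Decentralized feedback.** Agent $i$ plays $u^i_t=\theta^iy^i_t$. The block-diagonal gain $\theta$ satisfies $\|\theta\|\le K$ and $\|(A+B\theta C)^t\|\le Ke^{-t/K}$. These policies are in general neither decoupled nor convex.

**Parametric classes.** Let $\theta$ range over any subset of the ball of radius $K$ in $\mathbb R^P$. Suppose each $\pi_\theta$ satisfies our assumptions and $\|\pi^i_{\theta,t}(z)-\pi^i_{\theta',t}(z)\|\le K(1+\|z\|)\|\theta-\theta'\|$. By Lemma 2.3, passing to a $1/T$-net inside the parameter set changes the regret by $\lesssim1/T$. Our bounds then hold with $\Lambda\lesssim P\log T$.

## 3 Multi-Agent Learning without Convexity

### 3.1 Challenges of coupled policies

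Take $x_{t+1}=u^1_t$, $y^1_t=1$, $y^2_t=x_t$, and cost $(u^2_t-1)^2$. From round 2 on, the feedback law $u^i=\theta^iy^i$ pays $(\theta^1\theta^2-1)^2$. At $\theta=0$, no unilateral change affects this loss. Gradient learners started there pay 1 per round, while $\theta=(1,1)$ pays 0.

Disturbance-response policies do not help. Since $y^{{\rm nat},2}_t=0$, every linear one also pays 1. Removing decoupling thus gives a strictly stronger benchmark, and it requires coordinated changes of policy.

### 3.2 Signaling through controls

**Lemma 3.1.** Let $\delta>0$, and let $b\ge1$ be an integer. In one round, an agent can send $b$ bits to all agents without error. It does so by adding to its intended control a perturbation of conditional mean zero and norm at most $a=3\delta2^b$.

*Proof.* To send $q\in\{0,\dots,2^b-1\}$, the agent rounds the first coordinate of its control to one of the two neighboring points of $3\delta(q+2^b\mathbb Z)$. It chooses the probabilities to preserve the mean. A reading of this coordinate, divided by $3\delta$, is within $1/3$ of an integer congruent to $q$ modulo $2^b$. $\square$

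The next lemma bounds the effect of a perturbation on all later costs.

**Lemma 3.2.** Fix $\pi\in\Pi$ and a final round $t'$. Let $Q_t(s,u)$ be the total cost of rounds $t,\dots,t'$ when the team starts from $s$, plays $u$, and then follows $\pi$. On a ball about the origin of radius $\lesssim1$, the Lipschitz constant of $Q_t$ is $\lesssim1$. If the problem is smooth, the same holds for $\nabla Q_t$.

*Proof.* Drop the superscript $\pi$, and write $\bar c_q(s)=c_q(s,\pi_q(s))$. Then
$$Q_t(s,u)=c_t(s,u)+\sum_{q=t+1}^{t'}\bar c_q\big(\Phi_{t+1:q}(S_t(s,u))\big).$$
By forgetting, all arguments have norm $\lesssim1$, and term $q$ has Lipschitz constant $\lesssim e^{-(q-t)/K}$. Summing proves the first claim.

In the smooth case, put $s_l=\Phi_{r:l}(s)$ and $s'_l=\Phi_{r:l}(s')$. Telescoping the products of Jacobians gives
$$D\Phi_{r:q}(s)-D\Phi_{r:q}(s')=\sum_{l=r}^{q-1}D\Phi_{l+1:q}(s_{l+1})\,[D\Phi_l(s_l)-D\Phi_l(s'_l)]\,D\Phi_{r:l}(s').$$
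The norm of this sum is
$$\lesssim\sum_le^{-(q-l)/K}e^{-2(l-r)/K}\|s-s'\|\lesssim e^{-(q-r)/K}\|s-s'\|.$$
By the chain rule, the gradient of term $q$ also has Lipschitz constant $\lesssim e^{-(q-t)/K}$. Summing proves the second claim. $\square$

### 3.3 A lazy learner with inexact feedback

Fix losses $\ell_1,\dots,\ell_J:\Pi\to[0,1]$. A learner chooses $\pi_j$ using estimates $\hat\ell_1,\dots,\hat\ell_{j-2}$. These take values in $[0,1]$ and satisfy $\|\hat\ell_q-\ell_q\|_\infty\le\varepsilon$. The errors may depend on the learner's earlier choices, as they will in the control problem.

**Algorithm 1 (Lazy exponential weights).** Set
$$W=\lceil\sqrt{J/\Lambda}\rceil,\qquad\eta=1/W,\qquad\hat L_j=\sum_{q\le j-2}\hat\ell_q,\qquad p_j\propto e^{-\eta\hat L_j}.$$
Split the steps into phases of length $W$.

1. At the first step $j_0$ of a phase, draw independent pairs $(\pi^{(l)},U_l)\sim p_{j_0}\times{\rm Unif}[0,1]$ for $l=1,2,\dots$.
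2. At step $j$ of the phase, let $\hat\omega_j=e^{-\eta(\hat L_j-\hat L_{j_0})}$. Play the first $\pi^{(l)}$ with $U_l\le\hat\omega_j(\pi^{(l)})$.

**Lemma 3.3.** Algorithm 1 switches at most $6\sqrt{J\Lambda}$ times in expectation, and
$$\mathbb E\sum_j\ell_j(\pi_j)-\min_\pi\sum_j\ell_j(\pi)\le5\sqrt{J\Lambda}+13\varepsilon J.$$

*Proof.* Within a phase, $\hat\omega_j$ is nonincreasing in $j$ and lies in $[1/e,1]$. The selected index is therefore nondecreasing. It is at most $l^*=\min\{l:U_l\le1/e\}$, and $\mathbb El^*=e$. There are at most $2\sqrt{J\Lambda}$ phases, each with at most $l^*$ switches including the one at its start. This proves the first claim.

Define $\omega_j$ like $\hat\omega_j$, using the true losses. It is deterministic, lies in $[1/e,1]$, and is within $\varepsilon$ of $\hat\omega_j$. Let $\pi'_j$ be the candidate selected by $\omega_j$. Given the history before the phase, $\pi'_j$ has law $p'_j\propto p_{j_0}\omega_j$.

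If $\pi_j\ne\pi'_j$, then $|U_l-\omega_j(\pi^{(l)})|\le\varepsilon$ for some $l\le l^*$. The event $\{l^*\ge l\}$ is independent of pair $l$, so
$$\Pr(\pi_j\ne\pi'_j)\le2\varepsilon\sum_l\Pr(l^*\ge l)=2e\varepsilon.$$
Also $p_j\propto p_{j_0}\hat\omega_j$, and both normalizing constants are at least $1/e$. Hence $\|p_j-p'_j\|_1\le2e\varepsilon$. It follows that
$$\mathbb E\ell_j(\pi_j)\le\mathbb E\langle p_j,\hat\ell_j\rangle+(4e+1)\varepsilon.$$
Since $p_j\le e^\eta p_{j+1}$ and $\eta\le1$, we have $\langle p_j,\hat\ell_j\rangle\le\langle p_{j+1},\hat\ell_j\rangle+2\eta$.

For every sequence of $[0,1]$-valued losses, exponential weights satisfies
$$\sum_j\langle p_{j+1},\hat\ell_j\rangle\le\min_\pi\sum_j\hat\ell_j(\pi)+\frac{\log|\Pi|}\eta+\frac{\eta J}8$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The regret is thus at most $\Lambda W+3J/W+13\varepsilon J$. This gives the claim if $\Lambda\le J$. Otherwise the trivial bound $J$ suffices. $\square$

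## 4 The Meta-Algorithm and its Analysis

### 4.1 Pooled policy evaluation

In place of local oracles, we ask only that the agents together hold enough information to evaluate a policy.

**Definition 4.1.** A *$(\beta,\varepsilon)$-pooled oracle* consists of one encoder per agent and a common decoder. Encoder $i$ maps $(t,z^i_{1:t})$ to a message of fixed length, and the lengths sum to at most $\beta$ bits. The decoder maps $t$, $c_t$ and the messages to a function $\hat\ell_t$ with
$$\max_{\pi\in\Pi}|\hat\ell_t(\pi)-\ell_t(\pi)|\le\varepsilon.$$
Accuracy is required only on runs whose extended states and controls have norm at most $Z$. Here $Z\lesssim1$ is the constant from Step 1 of the proof below, which does not depend on the oracle. We take $\beta$ to be an integer with $\beta\ge\log T$.

### 4.2 The meta-algorithm

For $\delta>0$, take $b$ from (1) and $a=3\delta2^b$. Set
$$n_0=\lceil\beta/b\rceil+k,\qquad n_1=\lceil K\log(2K(1+aT))\rceil,\qquad n=\max\big\{n_0+n_1,\ \lceil(\delta^{2\alpha}\beta^2T/\Lambda)^{1/3}\rceil\big\}.$$
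For $\delta=0$, use the parameters that correspond to $\delta=2^{-\beta}/T$. If $n>T$, play any fixed policy.

**Algorithm 2 (Multi-agent control by signaling).** Form $J=\lfloor T/n\rfloor$ blocks $I_1,\dots,I_J$ of length $n$. Every agent runs Algorithm 1 with the common seed. In block $j$:

1. Obtain $\pi_j$ from Algorithm 1. Each agent follows its component of $\pi_j$ throughout the block.
2. If $j\ge2$, use the seed to draw $t_{j-1}$ uniformly from $I_{j-1}$, independently of all other draws.
3. If $j\ge2$, the agents take turns sending their oracle messages about round $t_{j-1}$. They use Lemma 3.1 and finish within the first $n_0$ rounds of the block.
4. If $j\ge2$, every agent decodes $\hat\ell_{t_{j-1}}$ and gives it to Algorithm 1 as estimate number $j-1$.

In any remaining rounds, follow $\pi_J$.

In step 4, the estimate is clipped to a known interval, of length $\lesssim1$, that contains all $\ell_t(\pi)$. This interval is then rescaled to $[0,1]$. Decoding is exact, so all agents choose the same policies.

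**Theorem 4.2.** Suppose Assumptions 2.1 and 2.2 hold and a $(\beta,\varepsilon)$-pooled oracle is given. Then Algorithm 2 satisfies
$$\mathcal R_T(\mathcal C)\lesssim\sqrt{\Big(1+\frac\beta b\Big)\frac\Lambda T}+\Big(\frac{\delta^\alpha\beta\Lambda}T\Big)^{1/3}+\varepsilon.$$
Without a common seed, the same bound is achievable with $\beta+\Lambda$ in place of $\beta$. In either case, $\delta=0$ gives $\mathcal R_T(\mathcal C)\lesssim\sqrt{\Lambda/T}+\varepsilon$.

*Proof.* First let $\delta>0$ and $n\le T$. Let $\pi^*$ be the best policy. The excess cost over the $J$ blocks is
$$\underbrace{\sum_j\sum_{t\in I_j}\big[c_t(s_t,u_t)-\ell_t(\pi_j)\big]}_{\text{signaling and switching}}+\underbrace{\sum_j\sum_{t\in I_j}\big[\ell_t(\pi_j)-\ell_t(\pi^*)\big]}_{\text{learning}}.$$

*Step 1: boundedness.* If $\delta T\le1/2$, then $a\le3/T$. Otherwise $b=1$ and $a=6\delta$. In both cases $a\le6$.

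Let $\Delta_j=\|s_r-s_r^{\pi_j}\|$, where $r$ is the first round of $I_j$. Then $\Delta_1=0$. Each signal changes the next extended state by $\lesssim a$, and the last $n_1$ rounds of a block carry no signal. We have $Ke^{-n/K}\le1/2$ and $ae^{-n_1/K}\le1/T$. Lemma 2.3 therefore gives
$$\Delta_{j+1}\le\tfrac12\Delta_j+K^c/T+2K\,\mathbb 1\{\pi_{j+1}\ne\pi_j\}.$$
Thus $\Delta_j\lesssim1$. Applying Lemma 2.3 inside each block, and in the remaining rounds, bounds all extended states and controls by some $Z\lesssim1$. This holds for every sequence of selected policies, so the oracle is accurate.

*Step 2: learning.* The time $t_j$ is first used after $\pi_j$ is chosen, so it is independent of $\pi_j$. We also draw an unused $t_J$. The expected learning term equals
$$n\,\mathbb E\sum_j\big[\ell_{t_j}(\pi_j)-\ell_{t_j}(\pi^*)\big].$$
Conditional on all the times $t_j$, the losses $\ell_{t_j}$ are fixed. Lemma 3.3 bounds this term by $\lesssim n\sqrt{J\Lambda}+\varepsilon T$. Combined with the recursion in Step 1, it also gives $\mathbb E\sum_j\Delta_j\lesssim\sqrt{J\Lambda}$.

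*Step 3: signaling and switching.* Fix a block $I_j$ with first round $r$, and write $\pi$ for its policy. Let $Q_t$ be as in Lemma 3.2, ending at the last round of the block. Write $u_t=\pi_t(s_t)+v_t$. Telescoping gives
$$\sum_{t\in I_j}c_t(s_t,u_t)=Q_r(s_r,\pi_r(s_r))+\sum_{t\in I_j}\big[Q_t(s_t,\pi_t(s_t)+v_t)-Q_t(s_t,\pi_t(s_t))\big].$$
The first term differs by $\lesssim\Delta_j$ from $Q_r(s_r^\pi,\pi_r(s_r^\pi))=\sum_{t\in I_j}\ell_t(\pi)$.

At most $n_0$ of the brackets are nonzero, and each is $\lesssim a$. In the smooth case, each differs from $\langle\nabla_uQ_t(s_t,\pi_t(s_t)),v_t\rangle$ by $\lesssim a^2$. This gradient is determined before $v_t$ is drawn, because costs and disturbances are fixed in advance. The linear term therefore has mean zero.

In either case, the expected signaling and switching term is $\lesssim\sqrt{J\Lambda}+Jn_0a^\alpha$.

*Step 4: parameters.* The remaining rounds contribute $\lesssim n$. Since $n/T\le\sqrt{n\Lambda/T}$, we obtain
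$$\mathcal R_T(\mathcal C)\lesssim\sqrt{n\Lambda/T}+n_0a^\alpha/n+\varepsilon.\tag{3}$$
This also holds when $n>T$, because a fixed policy has regret $\lesssim1$.

If $\delta T\le1/2$, then $n_1\lesssim1$ and $n_0a^\alpha/n\le3/T$. Otherwise $b=1$ and $n_1\lesssim\log T\le\beta$, and
$$n_0a^\alpha/n\lesssim\delta^\alpha\beta/n\le(\delta^\alpha\beta\Lambda/T)^{1/3}.$$
In both cases $n_0+n_1\lesssim1+\beta/b$. Substituting $n$ in (3) proves the bound.

For $\delta=0$, the substitute precision $2^{-\beta}/T$ has $b=\beta$. The second term of the bound is then at most $(\Lambda/T^2)^{1/3}\le\sqrt{\Lambda/T}$.

Without a common seed, agent 1 makes all the common random draws. In block $j$, it sends $t_{j-1}$ before the oracle messages and $\pi_{j+1}$ after them. This adds $O(\Lambda+\log T)$ bits in two transmissions. Block 1 uses a fixed policy, which adds $\lesssim n/T$ to the regret. The rest of the proof is unchanged. $\square$

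### 4.3 Applications to Linear and Nonlinear Systems

**Proposition 4.3.** Suppose Assumptions 2.1 and 2.2 hold and the costs depend only on $(y,u)$. Suppose also that either

- (a) the system is stable and linear, or
- (b) $y_t=x_t$, with the coordinates split among the agents.

Then there is a pooled oracle with $\beta\lesssim d\log^2(dT)$ and $\varepsilon\lesssim1/T$. Consequently (2) holds.

*Proof.* Let $h=\lceil K\log T\rceil$ and $r=\max\{1,t-h\}$. Each agent sends its records for rounds $t-2h,\dots,t$, with coordinates rounded to multiples of $1/(dT)$. Records before round 1 are zero. One round of records has dimension $\lesssim d$, which gives the bound on $\beta$. The decoder recovers these records, and hence the errors $\xi^i_q$, to within $\lesssim1/T$.

In case (a), it also estimates
$$y^{\rm nat}_q=y_q-\sum_{l\ge1}CA^{l-1}Bu_{q-l},\qquad r\le q\le t,$$
by keeping $h$ terms. The estimate $\hat y^{\rm nat}_q$ has error $\lesssim1/T$. For each $\pi$, the decoder simulates
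$$\bar x_{q+1}=A\bar x_q+Bu'_q,\qquad y'_q=C\bar x_q+\hat y^{\rm nat}_q,$$
where $u'_q$ is chosen by $\pi$. The simulation starts with $\bar x_r=0$ and memory $m'_r=0$, and it uses the estimated reading errors. The output is $c_t(y'_t,u'_t)$.

The sequence $s'_q=(\bar x_q+x^{\rm nat}_q,m'_q)$ satisfies the hypothesis of Lemma 2.3 with $\eta_q\lesssim1/T$. Its initial error is $\lesssim1$, and is zero if $r=1$. Hence $\|s'_t-s^\pi_t\|\lesssim1/T$, and the output has error $\lesssim1/T$.

In case (b), the decoder estimates $w_q=x_{q+1}-f_q(x_q,u_q)$ for $r\le q<t$. It simulates $\pi$ from $s'_r=0$, and Lemma 2.3 applies in the same way. $\square$

In the linear convex setting with exact sharing, enumeration is unnecessary.

**Proposition 4.4.** Consider a stable linear system with $\delta=0$ and convex costs $c_t(y,u)$, under Assumption 2.1. There is a deterministic algorithm with regret $\tilde O(T^{-1/2})$ against the union of two classes:

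- all decentralized feedback laws of Section 2.4;
- all policies $u^i_t=\sum_{l=0}^hM^i_ly^{{\rm nat},i}_{t-l}$ with $h=\lceil K\log T\rceil$ and $\sum_l\|M^i_l\|\le K$.

It uses polynomially many arithmetic and rounding operations, and one subgradient of $c_t$, per agent per round.

The proof is in Appendix A.1.

## 5 A Matching Lower Bound

**Theorem 5.1.** Fix any stable linear system with $d_u\le K$ in which agents 1 and 2 each observe at least $d_0\ge1$ coordinates. Let $\alpha\in\{1,2\}$, $\delta\in[0,1]$ and $L\in\{1,\dots,T\}$. There are a time-invariant convex cost $c(y,u)$, smooth if $\alpha=2$, and a class of $2^L$ open-loop policies with the following property. For every algorithm, even with a common seed, some disturbance sequence gives
$$\mathcal R_T\gtrsim\frac1{\log T}\min\left\{1,\ \sqrt{\Big(1+\frac{d_0}b\Big)\frac LT}+\Big(\frac{\delta^\alpha d_0L}T\Big)^{1/3}\right\}.$$
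The instance satisfies Assumptions 2.1 and 2.2 with $K$ replaced by a fixed power of $K$.

When two agents each hold a constant fraction of the observation coordinates, this matches (2), or the trivial bound $\lesssim1$, up to logarithms.

### 5.1 A communication lemma

Let $q=\lfloor d_0/12\rfloor$ and $N=2^{q+1}$, so that $\log N\ge d_0/18$. With $H$ the Walsh–Hadamard matrix of order $2^q$, put
$$F=H\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
This is a symmetric $N\times N$ sign matrix with zero row sums and $\|F\|=\sqrt{2N}$. For $|\rho|\le1/2$, define
$$\mathcal D_\rho(j,l)=\frac{1+\rho F(j,l)}{N^2}.$$
Both marginals of $\mathcal D_\rho$ are uniform.

**Lemma 5.2.** Let $X,Y\in[N]^n$, and let $\tau$ have a conditional density of the form $f(\tau,X)g(\tau,Y)$. Let $P$ and $\bar P$ be the joint laws when the pairs $(X_t,Y_t)$ are independent with law $\mathcal D_\rho$ and $\mathcal D_0$, respectively. Then
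$${\rm KL}(P_{\tau X}\|\bar P_{\tau X})\le\frac{80\rho^2}{\log N}\,I_P(X,Y;\tau).$$

The proof is in Appendix A.2.

### 5.2 Proof of Theorem 5.1

*Step 1: the cost.* There are unit vectors $\mathbf a_1,\dots,\mathbf a_N\in\mathbb R^{d_0}$ that sum to zero and satisfy $\langle\mathbf a_j,\mathbf a_l\rangle\le1/2$ for $j\ne l$. To see this, draw $2^q$ normalized random sign vectors and add their negatives. By Hoeffding's inequality, the failure probability is less than $4^qe^{-d_0/8}\le1$. Pad these vectors with zeros if needed.

Let $\bar u$ be the first coordinate of $u^1$, and let $\mathbf 1\in\mathbb R^{d_u}$ be the all-ones vector. Let $\mathcal P$ be the convex hull of the points $\gamma_{jl}=(\mathbf a_j,\mathbf a_l,-F(j,l))$. Define
$$\varphi(\zeta)=\max_{\gamma\in\mathcal P}\big\{\langle\gamma,\zeta\rangle-\tfrac12\|\gamma\|^2\big\},$$
$$c(y,u)=\varphi(y^1,y^2,\bar u)+\|u-\bar u\mathbf 1\|_\alpha^\alpha+(|\bar u|-1)_+^\alpha.$$
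The function $\varphi$ is convex. Its gradient is the projection onto $\mathcal P$, which is bounded and 1-Lipschitz. It is nonnegative because $0\in\mathcal P$. Moreover,
$$\varphi(\zeta)\ge\langle\gamma_{jl},\zeta\rangle-\tfrac32,\tag{4}$$
with equality if $\langle\gamma_{jl}-\gamma_{j'l'},\zeta-\gamma_{jl}\rangle\ge0$ for all $(j',l')$.

*Step 2: the disturbances.* Form $L$ epochs of length $n=\lfloor T/L\rfloor$. A policy in $\Pi$ plays either $\mathbf 1$ or $-\mathbf 1$ throughout each epoch, and plays $\mathbf 1$ in the remaining rounds. For a large absolute constant $c_0$, set
$$\rho=\frac{K^{-c_0}}{\log T}\min\left\{1,\ \max\Big\{n^{-1/2},\ \sqrt{d_0/(bn)},\ (\delta^\alpha d_0/n)^{1/3}\Big\}\right\}.\tag{5}$$

Each epoch has a parameter $\sigma\in\{-1,0,1\}$, chosen below. The remaining rounds have $\sigma=0$. Draw $(X_t,Y_t)\sim\mathcal D_{\sigma\rho}$ independently, and set
$$e^1_t=R\,\mathbf a_{X_t},\qquad e^2_t=R\,\mathbf a_{Y_t},\qquad e^i_t=0\quad(i>2).$$
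All agents get the same reading $\tilde u_t=u_t+\xi_t$. The coordinates of $\xi_t$ are independent Laplace variables of scale $\lambda=\delta/\log(32KT)$, conditioned to lie in $[-\delta,\delta]$. They are zero if $\delta=0$. Finally set $w_t=B\xi_t$. Then $x_{t+1}=Ax_t+B\tilde u_t$, so the state is a function of the readings.

We now choose $R$. Under any policy in $\Pi$, we have $\|x_t\|\lesssim1$, uniformly in $R$. For $(j',l')\ne(j,l)$,
$$\langle\gamma_{jl}-\gamma_{j'l'},(R\mathbf a_j,R\mathbf a_l,0)\rangle\ge R/2.$$
So some $R\lesssim1$ makes (4) an equality at $(j,l)=(X_t,Y_t)$ along every comparator trajectory.

*Step 3: the excess cost in one round.* Costs are nonnegative and comparator costs are bounded. We may therefore assume that the algorithm has finite expected cost for every choice of the parameters $\sigma$. Its controls and states are then integrable.

Apply (4) with $(j,l)=(X_t,Y_t)$. The terms $\langle\mathbf a_{X_t},C_1x_t\rangle$ and $\langle\mathbf a_{Y_t},C_2x_t\rangle$ have mean zero. The control $\bar u_t$ depends only on $X_t$, the past and the agents' coins, and $\mathbb E[F(X_t,Y_t)\mid X_t]=\sigma\rho$.

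Compare with the policy that plays $\sigma\mathbf 1$, or $\mathbf 1$ when $\sigma=0$. The expected excess cost in round $t$ is at least
$$\mathbb E\big[\,|\sigma|\rho-\sigma\rho\bar u_t+\|u_t-\bar u_t\mathbf 1\|_\alpha^\alpha+(|\bar u_t|-1)_+^\alpha\big].\tag{6}$$
For $\sigma=0$, this is nonnegative. For $\sigma=\pm1$, it is at least $\rho\Pr(\sigma\bar u_t\le0)-\rho^2/4$.

Fix an epoch and the parameters of the earlier epochs. Number its rounds $1,\dots,n$, and write $\mathbb P_\sigma$ for the law under parameter $\sigma$. We claim that some $\sigma$ gives expected excess cost at least $\rho n/8$ in this epoch. If $\sigma=0$ does not, then (6) gives
$$\mathbb E_0\sum_t\|u_t-\bar u_t\mathbf 1\|_\alpha^\alpha\le\rho n.\tag{7}$$
Since $\rho\le1/2$, it suffices to deduce from (7) that
$$\mathbb P_1(\bar u_t\le0)+\mathbb P_{-1}(\bar u_t\ge0)\ge\tfrac12\qquad\text{for every }t.\tag{8}$$

Suppose first that the maximum in (5) is $n^{-1/2}$. This includes the case $\delta=0$. Then ${\rm KL}(\mathcal D_{\pm\rho}^n\|\mathcal D_0^n)\le n\rho^2\le1/32$, and (8) follows from Pinsker's inequality. From now on, assume that one of the other two terms attains the maximum. In particular $\delta>0$.

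*Step 4: low regret makes controls predictable.* Let $\Omega$ consist of all the agents' coins and all disturbances of earlier epochs. Call agent 2 Bob, and call the other agents together Alice. Given $\Omega$, Alice's controls are functions of $X$ and the earlier readings. Bob's are functions of $Y$ and the earlier readings.

The density of the readings thus factors into a part depending on $X$ and a part depending on $Y$. Under $\mathbb P_0$, it follows that $X$ and $Y$ are independent given $(\Omega,\tilde u_{<t})$.

Let $u^2_{t,1}$ be the first coordinate of Bob's control, and define
$$\hat u_t=\mathbb E_0[u^2_{t,1}\mid\Omega,\tilde u_{<t}].$$
Fix a version of this function on all reading histories. Conditional independence and Jensen's inequality give
$$\mathbb E_0|\bar u_t-\hat u_t|^\alpha\le\mathbb E_0|\bar u_t-u^2_{t,1}|^\alpha.$$
By (7),
$$\mathbb E_0\sum_t\|u_t-\hat u_t\mathbf 1\|_\alpha^\alpha\le2(1+d_u)\rho n\le3K\rho n.$$
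By Markov's inequality, this sum exceeds $\mathcal E=48K\rho n$ with $\mathbb P_0$-probability at most $1/16$.

*Step 5: predictable controls carry little information.* Define a modified protocol, with laws $\mathbb P'_\sigma$, by three changes.

- The Laplace noise in this epoch is not conditioned. The algorithm is extended arbitrarily to the new histories.
- Each party tracks its own share of the sum in Step 4. From the first round in which that share would exceed $\mathcal E$, the party *stops* and plays $\hat u_t$ in all its coordinates.
- At the end, Bob announces whether he stopped.

Let $\tau$ consist of the readings and this final bit. Given $\Omega$, it satisfies the hypothesis of Lemma 5.2.

The two protocols can be coupled so that their noises agree except with probability $nd_ue^{-\delta/\lambda}\le1/32$. When the noises agree, the runs coincide until a party stops. Hence $\mathbb P'_0(\text{nobody stops})\ge29/32$.

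For $0<\lambda\le1$, direct integration gives
$${\rm KL}\big({\rm Lap}(z,\lambda)\|{\rm Lap}(0,\lambda)\big)=\frac{|z|}\lambda+e^{-|z|/\lambda}-1\le\frac{|z|^\alpha}{\lambda^\alpha},$$
$${\rm KL}\big({\rm Lap}(z,\lambda)\|{\rm Lap}(0,1)\big)\le\log(1/\lambda)+|z|\le\log(e/\lambda)+|z|^\alpha.$$
Mutual information is at most the mean divergence from any reference law. We use reference readings centered at $\hat u_t\mathbf 1$, with scale either $\lambda$ or 1. For every value of $\Omega$ and every $\sigma$, the chain rule gives
$$I(X,Y;\tau)\le\log2+\min\{2\mathcal E/\lambda^\alpha,\ nd_u\log(e/\lambda)+2\mathcal E\}.$$
By (1), $\log(1/\delta)\le b+1+\log T$. Applying Lemma 5.2 and averaging over $\Omega$, we get for $\sigma=\pm1$
$${\rm KL}\big((\mathbb P'_\sigma)_{\Omega\tau X}\,\|\,(\mathbb P'_0)_{\Omega\tau X}\big)\lesssim\frac{\rho^2}{d_0}\min\Big\{1+\frac{\rho n\log^2T}{\delta^\alpha},\ nb\log T\Big\}.$$
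By (5), this divergence is at most $1/32$ when $c_0$ is large enough. The total variation distance is then at most $1/8$.

*Step 6: conclusion.* Let $E_\sigma$ be the event that nobody stops and $\sigma\bar u_t\le0$. It is determined by $(\Omega,\tau,X)$. By the coupling and the total variation bound,
$$\mathbb P_\sigma(\sigma\bar u_t\le0)\ge\mathbb P'_\sigma(E_\sigma)-\tfrac1{32}\ge\mathbb P'_0(E_\sigma)-\tfrac5{32}.$$
Summing over $\sigma=\pm1$ gives at least $19/32$. This proves (8), and hence the claim.

Choose the parameters $\sigma$ one epoch at a time. Later choices do not affect earlier costs. The expected excess cost over one fixed policy in $\Pi$ is then at least $Ln\rho/8\ge T\rho/16$. The disturbances are independent of the agents' coins, so some fixed realization attains this bound. Since $1/n\ge L/T$, the theorem follows from (5). $\square$

## 6 Discussion and Conclusions

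**Conclusions.** A team can compete with coupled, nonconvex policies when no agent can evaluate the cost alone and controls are seen only approximately. On stable linear systems, (2) is the optimal rate up to logarithms. Its second term reflects a price of about $\delta^\alpha$ in regret for each bit that the agents exchange.

**Future directions.** We do not know whether the optimal rate at coarse precision can be reached efficiently for natural policy classes. Our lower bound uses the absence of local oracles, so the rate for coupled policies with local oracles remains open. Our protocol also needs every agent to cooperate, and it would be useful to combine it with the tolerance to failures discussed by Ghai et al.

## A Deferred Proofs

### A.1 Proof of Proposition 4.4

We combine signaling with the disturbance-response method of Simchowitz et al. (2020).

Since controls are shared exactly, agent $i$ can compute $y^{{\rm nat},i}_t$ before it acts. It rounds each coordinate to a multiple of $1/(dT)$, obtaining $\hat y^i_t$. It sends this vector in round $t$, using the encoder of Lemma 3.1 with deterministic rounding. The lattice is chosen fine enough that the perturbation is at most $1/T$. All agents can send at once, because they use different coordinates.

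Let $\mathcal M$ be the set of tuples $M=(M_0,\dots,M_h)$ with $M_0$ block diagonal and total Frobenius norm at most $R_0$. The radius $R_0\lesssim1$ is fixed below. Define
$$u_t(M)=\sum_{l=0}^hM_l\hat y_{t-l},\qquad\tilde\ell_t(M)=c_t\Big(\hat y_t+\sum_{l=1}^hCA^{l-1}B\,u_{t-l}(M),\ u_t(M)\Big),$$
with $\hat y_t=0$ for $t\le0$. Because $M_0$ is block diagonal, each agent can compute its part of $u_t(M)$ in round $t$. After that round, all agents know $\tilde\ell_t$. This function is convex and $G$-Lipschitz on a neighborhood of $\mathcal M$, with $G=\tilde O(1)$.

The agents run identical copies of projected subgradient descent with step $\eta=T^{-1/2}$. They play $u_t(M^{(t)})$ plus the signal. On a convex set of diameter $D$, this method has total regret at most $D^2/(2\eta)+\eta G^2T/2$ (Zinkevich, 2003). Here that is $\tilde O(\sqrt T)$.

Successive iterates differ by at most $\eta G$. By stability of $A$, the true cost in round $t$ is therefore within $\tilde O(T^{-1/2})$ of $\tilde\ell_t(M^{(t)})$.

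It remains to embed the comparators in $\mathcal M$. Under feedback $\theta$, the vector $\bar x_t=x_t-x^{\rm nat}_t$ obeys
$$\bar x_{t+1}=(A+B\theta C)\bar x_t+B\theta y^{\rm nat}_t.$$
Thus $u_t=\sum_{l\ge0}M_ly^{\rm nat}_{t-l}$, where
$$M_0=\theta,\qquad M_l=\theta C(A+B\theta C)^{l-1}B\theta\quad(l\ge1).$$
Here $M_0$ is block diagonal, $\sum_l\|M_l\|\lesssim1$, and $\sum_{l>h}\|M_l\|\lesssim1/T$. Since $d_u\le K$, some $R_0\lesssim1$ puts the truncation of every feedback comparator in $\mathcal M$, along with every disturbance-response comparator. For each comparator, the true cost and the corresponding value of $\tilde\ell_t$ differ by $\tilde O(1/T)$. Summing the errors proves the claim. $\square$

### A.2 Proof of Lemma 5.2

*Step 1: a matrix inequality.* For a distribution $\mu$ on $[N]$, let $D(\mu)$ be its divergence from the uniform distribution. We claim that for all $\mu$ and $\nu$,
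$$\mathbb E_\mu(F\nu)^2+\mathbb E_\nu(F\mu)^2\le\frac{20}{\log N}\big(D(\mu)+D(\nu)\big).\tag{9}$$
In this step, an unmarked $\mathbb E$ is a uniform average. Put $\bar\mu=N\mu$, $\bar\nu=N\nu$, $\kappa=N^{1/4}$ and $\phi(z)=z\log z-z+1$. Then $D(\nu)=\mathbb E\phi(\bar\nu)$. Since $\phi'(\kappa)=\log\kappa$ and $\phi''\ge1/\kappa$ on $(0,\kappa]$,
$$\mathbb E(\bar\nu-\kappa)_+\le\frac{D(\nu)}{\log\kappa},\qquad\mathbb E(\min\{\bar\nu,\kappa\}-1)^2\le2\kappa D(\nu).$$
The rows of $F$ sum to zero, so $F\nu=\chi_1+\chi_2$ with
$$\chi_1=\tfrac1NF(\min\{\bar\nu,\kappa\}-1),\qquad\chi_2=\tfrac1NF(\bar\nu-\kappa)_+.$$
The bound $\|F\|^2=2N$ gives $\mathbb E\chi_1^2\le4\kappa D(\nu)/N$. Also $\|\chi_2\|_\infty\le\mathbb E(\bar\nu-\kappa)_+\le1$. Using $|F\nu|\le1$,
$$\mathbb E_\mu(F\nu)^2\le2\kappa\,\mathbb E\chi_1^2+2\|\chi_2\|_\infty^2+\mathbb E(\bar\mu-\kappa)_+\le\frac{8D(\nu)}{\sqrt N}+\frac{8D(\nu)+4D(\mu)}{\log N}.$$
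Since $\sqrt N\ge\log N$, adding the symmetric bound proves (9).

*Step 2: reduction to one coordinate.* Information quantities are under $P$ unless marked. Under $\bar P$, the variables $X$ and $Y$ are independent given $\tau$. The chain rule therefore gives
$$I(X;Y)={\rm KL}(P_{\tau XY}\|\bar P_{\tau XY})={\rm KL}(P_{\tau X}\|\bar P_{\tau X})+\mathbb E_P\,{\rm KL}(P_{Y|\tau X}\|\bar P_{Y|\tau}).$$
The last term is at least $I(X;Y\mid\tau)$. With $V_t=(\tau,X_{<t},Y_{>t})$,
$$I(X;Y\mid\tau)=\sum_tI(X_t;Y\mid\tau,X_{<t})\ge\sum_tI(X_t;Y_t\mid V_t).$$
Hence
$${\rm KL}(P_{\tau X}\|\bar P_{\tau X})\le\sum_t\big[I(X_t;Y_t)-I(X_t;Y_t\mid V_t)\big].\tag{10}$$

*Step 3: one coordinate.* Fix $t$. Given $(X_{\le t},Y_{\ge t})$, the remaining variables $X_{>t}$ and $Y_{<t}$ are independent. Their laws depend only on $Y_{>t}$ and $X_{<t}$, respectively. Averaging $fg$ over them shows that the density of $V_t$ given $(X_t,Y_t)=(j,l)$ has the form $f_v(j)g_v(l)$.

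Let $\tilde P$ be the law of $(X_t,Y_t,V_t)$ when a uniform pair is fed into this channel. Under $\tilde P$, the pair has a product law $\mu_v\times\nu_v$ given $V_t=v$. Also $dP/d\tilde P=1+\rho F(X_t,Y_t)$.

Write $D_S={\rm KL}(P_S\|\tilde P_S)$ for a set $S$ of these variables. Conditional independence under $\tilde P$ gives
$$I(X_t;Y_t\mid V_t)=D_{X_tY_tV_t}+D_{V_t}-D_{X_tV_t}-D_{Y_tV_t}.$$
Since $D_{X_tY_tV_t}=I(X_t;Y_t)$, term $t$ of (10) is at most $D_{X_tV_t}+D_{Y_tV_t}$.

The corresponding likelihood ratios are $1+\rho(F\nu_v)(j)$ and $1+\rho(F\mu_v)(l)$. We bound each divergence by the chi-squared divergence and apply (9):
$$D_{X_tV_t}+D_{Y_tV_t}\le\frac{20\rho^2}{\log N}\big[I_{\tilde P}(X_t;V_t)+I_{\tilde P}(Y_t;V_t)\big].\tag{11}$$

*Step 4: summation.* We have
$$I_{\tilde P}(X_t;V_t)\le I_{\tilde P}(X_t;V_t\mid Y_t)\le2I(X_t;V_t\mid Y_t)\le2I(X_t;\tau\mid X_{<t},Y).$$
The first inequality uses the independence of $X_t$ and $Y_t$ under $\tilde P$. For the second, $Y_t$ is uniform under both laws. Since $|\rho|\le1/2$, the law of $X_t$ given $Y_t$ under $P$ is a mixture that puts weight $1/2$ on the uniform law. Mutual information is concave and nonnegative as a function of the input law, which gives the factor 2. The third inequality holds because the other pairs are independent of $(X_t,Y_t)$.

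Summing over $t$ gives
$$\sum_tI_{\tilde P}(X_t;V_t)\le2I(X;\tau\mid Y)\le2I(X,Y;\tau).$$
The same bound holds for $Y$, with the coordinates taken in reverse order. Together with (10) and (11), this proves the lemma. $\square$
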